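# ONE MONOTONIC FEATURE CAN MAKE KRONECKER-FACTORED LATTICE CLASSIFIERS EXPONENTIALLY LARGER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monotonicity is usually imposed on a classifier through its real-valued score, and one would hope that this is cheap when the labels are already monotonic. We show that for ensembles of Kronecker-Factored Lattice (KFL) models the cost of exact classification can be exponential. There is a labeling of a $D$-dimensional grid, increasing in every feature, that is the sign of an ensemble of $D^{O(1)}$ terms. Yet every ensemble with these signs whose score increases in one prescribed feature has $2^{\Omega(D)}$ terms. That feature has at most $D$ levels and the others are binary. The bound is optimal up to the constant in the exponent, and it holds for all weights, calibrators and ways of enforcing monotonicity. The small ensemble in this example has exponentially small margin. With inverse-polynomial margin, we obtain the same gap by constraining $O(\log D)$ binary features, or three features with polynomially many levels. The constructions are probabilistic and the bounds are asymptotic.

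## 1 INTRODUCTION

Practitioners often require that a model's score never fall when certain features rise. Lattice regression gives this guarantee using a table whose size is exponential in the number of features (Gupta et al., 2016). Morioka et al. (2021) replace the table by a sum of $M$ products of one-dimensional functions. They characterize when one product is monotonic, prove that large ensembles express every lattice function, and train by making each term monotonic. Constraining each term is only a sufficient condition, so one may ask how much a better criterion could achieve. If a small ensemble already makes monotonic decisions, can a small ensemble with a monotonic score make the same decisions?

Known size separations constrain the parts of a model. Alexeev et al. (2011) separate tensor rank from rank with nonnegative factors, and McCormack (2025) shows that some monotonic tensors have no decomposition into nonnegative increasing factors. Mikulincer & Reichman (2022) prove an exponential gap for threshold networks with nonnegative weights. These bounds do not apply to a model that is monotonic through cancellation between its parts.

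The closest lower bounds that allow cancellation concern sign-rank, the least rank of a matrix with given signs. Bun et al. (2021) show that a conjunction of two majorities on $D$ bits can have sign-rank $D^{\Theta(\log D)}$. Bun & Juvekar (2026) obtain $2^{\Omega(\sqrt D)}$ for two halfspaces with large weights. In those works the signs themselves are hard to produce. In our first two examples sign-rank is polynomial, and the whole gap comes from ordering the scores. We know of no earlier separation of this kind.

Our contributions are: (1) a gap of $D^{O(1)}$ against $2^{\Omega(D)}$ terms caused by one monotonic feature with at most $D$ levels, (2) the same gap at inverse-polynomial margin, caused by $O(\log D)$ binary features or by three features with polynomially many levels, (3) two monotonic ensembles of polynomial size whose conjunction needs $2^{\Omega(D)}$ terms with a monotonic score but only $D^{O(\log D)}$ without, and (4) a proof that, at inverse-polynomial margin, the worst-case cost of $p$ binary monotonic features is $2^{2^{\Theta(p)}}$ for $\log\log D\le p\le\log D$.

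The lower bounds use the normalization of Forster (2002). Like Razborov & Sherstov (2010) and Bun & Juvekar (2026), we then show that a function close to a low-degree polynomial can satisfy the required inequalities only by being small everywhere. The new step uses monotonicity to carry this smallness between sign patterns that are individually easy.

## 2 NOTATION AND OVERVIEW OF KFL ENSEMBLES

Features take finitely many consecutive integer values, so inputs lie on a grid. An *$M$-term ensemble* is a function

$$f(\mathbf x)=\sum_{i=1}^M\prod_{d=1}^D f_{i,d}(\mathbf x[d])$$

with arbitrary real factors $f_{i,d}$. These are the restrictions to the grid of the class $\mathrm{KFL}(\mathcal V,M)$ of Morioka et al. (2021). A calibrated KFL ensemble of any lattice size also has this form, with one extra term for its bias. Conversely, multilinear interpolation extends an ensemble off the grid and preserves monotonicity (Gupta et al., 2016).

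A *labeling* $h$ maps the grid to $\{-1,+1\}$. A score $f$ *separates* $h$ if $hf>0$ everywhere. It does so *with ratio $W$* if $1\le hf\le W$, so that $1/W$ is a relative margin. "Increasing" means nondecreasing. For an ensemble this is a condition on the sum only.

We write $\lambda$ for the vector of constrained features, ordered entrywise, and $|y|$ for the sum of the entries of $y$. Logarithms have base 2.

## 3 THE COST OF A MONOTONIC SCORE

We begin with an upper bound, which applies the rational approximation technique of Newman (1964) and Beigel et al. (1995).

**Proposition 1.** *Let $h$ be increasing in $\lambda$, where $\lambda$ ranges over a grid of $K\ge2$ points. Suppose an $M$-term ensemble separates $h$ with ratio $W\ge2$. Then $h$ is separated by an ensemble that is increasing in $\lambda$ and has $(M+1)^{O(K\log K\log W)}$ terms.*

*Proof of Proposition 1.* Let $U(z)=\prod_{i=0}^{\lceil\log W\rceil}(z+2^i)^l$. For $1\le z\le W$, some $2^i$ lies between $z$ and $2z$, so $|U(-z)|\le3^{-l}U(z)$. Put $P(z)=U(z)-U(-z)$ and $Q(z)=U(z)+U(-z)$. For $0<\varepsilon\le1/4$ and a suitable $l=O(\log(1/\varepsilon))$,

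$$Q(z)>0,\qquad |P(z)/Q(z)-\operatorname{sign}z|\le\varepsilon\qquad\text{for }1\le|z|\le W. \tag{1}$$

Let $g(\lambda,y)$ be the given ensemble. Shift the grid so that $0\le|\lambda|<K$, take $\varepsilon=1/(4K)$, and set

$$f(\lambda,y)=\left(\frac{P(g(\lambda,y))}{Q(g(\lambda,y))}+2\varepsilon|\lambda|\right)\prod_\mu Q(g(\mu,y)).$$

The product is positive and independent of $\lambda$. The first factor is within $3/4$ of $h$. A unit increase in $\lambda$ lowers the quotient by at most $2\varepsilon$, so this factor is increasing.

For fixed $\lambda$, the function $f$ is a polynomial of degree $O(K\log K\log W)$ in the $M$ products over the features $y$. Expand it, multiply by the indicator of $\lambda$, and sum over $\lambda$. $\square$

### 3.1 ONE MONOTONIC FEATURE

**Proposition 2.** *For every sufficiently large $D$ there are $V\le D$ and a labeling $h$ of $\{0,\dots,V-1\}\times\{0,1\}^{D-1}$ such that:*

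1. *$h$ is increasing in all $D$ features.*
2. *An ensemble of $D^{O(1)}$ terms separates $h$ with ratio $2^{O(D)}$.*
3. *Every ensemble that separates $h$ and is increasing in the first feature has $2^{\Omega(D)}$ terms.*

The proof is in Appendix A. Since $h$ is itself an increasing ensemble of $2^{D-1}$ terms, only the constant in the exponent can be improved.

In the construction, each level of the first feature adds one slab to the positive region, except for a very thin crack along a hyperplane. A normalized score must nearly vanish on the crack, and hence along the whole hyperplane. Monotonicity passes this property to all other levels. The score at each level then nearly vanishes on too many parallel hyperplanes.

### 3.2 INVERSE-POLYNOMIAL MARGINS

The thin cracks require large weights. With a few more monotonic features, polynomial weights suffice.

**Proposition 3.** *For every sufficiently large $D$ there are three labelings of $D$-dimensional grids, each increasing in all features, for which every separating ensemble that is increasing in $\lambda$ has $2^{\Omega(D)}$ terms. The features outside $\lambda$ are binary, and the three cases are as follows.*

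1. *$\lambda$ consists of $O(\log D)$ binary features, and an ensemble of $D^{O(1)}$ terms separates the labeling with ratio $D^{O(1)}$.*
2. *$\lambda$ consists of three features with $D^{O(1)}$ levels, and the same upper bound holds.*
3. *$\lambda$ consists of two features with $D^{O(1)}$ levels, and an ensemble of $D^{O(\log D)}$ terms separates the labeling. It is the conjunction of two labelings, each separated with ratio $D^{O(1)}$ by an ensemble of $D^{O(1)}$ terms that is increasing in all features.*

The proof is in Appendix A.

### 3.3 DEPENDENCE ON THE NUMBER OF MONOTONIC FEATURES

Consider the labelings of $\{0,1\}^D$ that are increasing in the first $p$ features and are separated with ratio $D^2$ by an ensemble of at most $D^2$ terms. Let $M^*(D,p)$ be the least number of terms that suffices to separate each of them by an ensemble increasing in those features.

**Proposition 4.** *For large $D$ and $\log\log D\le p\le\log D$, we have $\log\log M^*(D,p)=\Theta(p)$.*

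The proof is in Appendix A.

## 4 DISCUSSION

The lower bounds allow every ensemble whose sum is monotonic, so no better monotonicity criterion or projection step can avoid them. They also allow arbitrary one-dimensional factors, so a larger lattice size cannot compensate for a small ensemble.

A change of architecture does help. In case 3 of Proposition 3, the minimum of the two small ensembles is a monotonic separating score. This supports using KFL inside deeper models, as Morioka et al. (2021) suggest. Also, the first factor in the proof of Proposition 1 is a score increasing in $\lambda$ that is a quotient of two ensembles of only $(M+1)^{O(\log K\log W)}$ terms.

Our results concern exact classification of a whole grid in the worst case. The polynomial exponents in Propositions 2 and 3 are large, and we make no claim about the datasets on which KFL has been tested.

## 5 CONCLUSION

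Requiring a monotonic score can raise the size of a KFL classifier from polynomial to $2^{\Omega(D)}$, even when its decisions are already monotonic and only one feature with at most $D$ levels is constrained. We leave open (1) whether one feature suffices at inverse-polynomial margin, and (2) whether the gap survives a constant error rate under a suitable distribution.

## SUPPLEMENTAL MATERIAL

## A PROOFS

### A.1 COMMON TOOLS

Let $r$ be a sufficiently large even integer, and set

$$n=r^{300},\quad H=r^{150},\quad \Delta=r^{147},\quad R=r^{5r},\quad \eta=R^{-14},\quad L=r/\eta .$$

For large $r$, the number $R$ exceeds any fixed power of $n$. Intervals denote sets of integers, and $I=[-3H,3H]$. A subset of $I$ is *wide* if it contains $r+1$ points at mutual distance at least $\Delta$. A function on $I$ is *smooth* if it is within $\eta$ of a real polynomial of degree at most $r$.

Inputs have the form $(\lambda,u,v)$ with $u,v\in\{0,1\}^k$, and expectations are over uniform $u,v$. Call $F(u,v)$ a *contraction* if $F(u,v)=\mathbf a_u\cdot\mathbf b_v$ for real vectors of norm at most 1, in any dimension. Then $|F|\le1$. Fixing some bits leaves a contraction, and $F^2$ is a contraction by taking tensor squares.

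For a complex matrix $\kappa(u,v)$, let $\|\kappa\|$ be its spectral norm divided by $2^k$. Expanding the dot product and applying Cauchy–Schwarz gives

$$|\mathbb E[F\kappa]|\le\|\kappa\|. \tag{2}$$

**Lemma 1.** *Let $f(\lambda,u,v)$ be a nowhere zero $M$-term ensemble, increasing in $\lambda$, with $M<2^k$. Let $\mathcal P$ be a nonempty set of values of $\lambda$. There are contractions $F_\lambda$, for $\lambda\in\mathcal P$, with the signs of $f(\lambda,\cdot,\cdot)$, such that $F_\lambda\le F_\mu$ whenever $\lambda\le\mu$, and*

$$\sum_{\lambda\in\mathcal P}\mathbb E F_\lambda^2=\frac1{M+1}.$$

*Proof.* Add a small positive multiple of $|\lambda|$ to make $f$ strictly increasing in $\lambda$ without changing its signs. The result has the form $\mathbf a_{\lambda,u}\cdot\mathbf b_v$ in $\mathbb R^{M+1}$. Perturb the $\mathbf b_v$, preserving all these strict inequalities, so that any $M+1$ of them are linearly independent.

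For such a family, Forster (2002) gives an invertible matrix $A$ for which the unit vectors $\mathbf b'_v=A\mathbf b_v/\|A\mathbf b_v\|_2$ satisfy $\mathbb E\,\mathbf b'_v\mathbf b_v'^{\top}=\mathrm{Id}/(M+1)$. Put $\mathbf a'_{\lambda,u}=A^{-\top}\mathbf a_{\lambda,u}/c_u$, with $c_u>0$ chosen so that $\sum_{\lambda\in\mathcal P}\|\mathbf a'_{\lambda,u}\|_2^2=1$. Then $F_\lambda=\mathbf a'_{\lambda,u}\cdot\mathbf b'_v$ satisfies the identity. The rescaling is positive and independent of $\lambda$, so it preserves signs and order. $\square$

We next construct a coarse statistic and a fine one. The first uses the symmetrization of Minsky & Papert (1969), followed by a random linear map that reduces the number of bits.

**Lemma 2.** *Let $d=\lceil5r\log(4n)\rceil$. There are a $3n$-term ensemble $t:\{0,1\}^d\times\{0,1\}^d\to[-n,n]$ and real weights $1/n\le\omega(a)\le1$, for $a\in I$, such that for every contraction $F$:*

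1. *The function $a\mapsto\omega(a)\,\mathbb E[F\mathbf 1_{t=a}]$ is smooth.*
2. *If $F\ge0$ and $T$ is wide, then $\mathbb EF\le R\,(\mathbb E[F\mathbf 1_{t\in T}]+\eta)$.*

*Proof.* For uniform $z\in(\mathbb F_2^2)^n$, let $c(z)=\#\{i:z_i=0\}-n/4$ and $\pi(a)=\Pr[c=a]$. On $I$, Stirling's formula gives $\pi(a)=\Theta(n^{-1/2})\ge1/n$. Put $\omega(a)=1/(n\pi(a))$ and $\delta_a=\mathbf 1_{c=a}/\pi(a)$.

Let $\chi$ be a character depending on exactly $\ell$ of the $z_i$. The Fourier coefficient of $\delta_a$ at $\chi$ is $\mathbb E[\chi\mid c=a]$. Given the set $Z$ of zero positions, $\chi$ has mean $\prod_i(4\cdot\mathbf 1_{i\in Z}-1)/3$, the product being over its $\ell$ positions. Also, $\Pr[S\subseteq Z\mid c=a]$ is a polynomial in $a$ of degree $|S|$. Hence the coefficient is a polynomial $q_\ell(a)$ of degree at most $\ell$ that depends on $\chi$ only through $\ell$.

Let $\psi_a$ be the part of $\delta_a$ with $\ell>r$. Each such $\ell$ has $\binom n\ell3^\ell\ge(n/r)^r$ characters. For $a\in I$ the squared coefficients of $\delta_a$ sum to $1/\pi(a)\le n$, so $q_\ell(a)^2\le n(r/n)^r$. Therefore

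$$\sum_\chi\widehat{\psi_a}(\chi)^4\le n^2(r/n)^r,\qquad |\psi_a|\le n+(3n+1)^r\le(4n)^r .$$

Choose a uniformly random linear map $A:\mathbb F_2^d\to(\mathbb F_2^2)^n$. For any real $\psi$, the fourth powers of its Fourier coefficients sum to $\mathbb E\,\psi(y_1)\psi(y_2)\psi(y_3)\psi(y_1+y_2+y_3)$. Three uniform vectors of $\mathbb F_2^d$ are linearly dependent with probability at most $7\cdot2^{-d}$. Otherwise their images under $A$ are independent and uniform. Thus

$$\mathbb E_A\sum_{a\in I}\sum_\chi\widehat{\psi_a\circ A}(\chi)^4\le|I|\left(n^2(r/n)^r+7\cdot2^{-d}(4n)^{4r}\right)\le\eta^4 .$$

Fix $A$ for which all these coefficients have absolute value at most $\eta$. Define $t(u,v)=c(A(u+v))$. It is a combination of $3n$ characters, each a product of functions of single bits.

The singular values of the normalized matrix $\psi_a(A(u+v))$ are the absolute values of these Fourier coefficients. So (2) gives, for $a\in I$,

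$$\left|\frac{\mathbb E[F\mathbf 1_{t=a}]}{\pi(a)}-q(a)\right|\le\eta,\qquad q(a)=\sum_{\chi:\,\ell\le r}q_\ell(a)\,\mathbb E[F\chi(A(u+v))].$$

Dividing by $n$ proves part 1.

For part 2, nontrivial characters have mean zero, so $\mathbb E_z\,q(c(z))=\mathbb EF$. Lagrange interpolation at $r+1$ points of $T$ at mutual distance at least $\Delta$ gives

$$|q(c)|\le(r+1)\left(\frac{|c|+3H}{\Delta}\right)^r\left(n\,\mathbb E[F\mathbf 1_{t\in T}]+\eta\right).$$

Hoeffding's inequality gives $(\mathbb E|c|^r)^{1/r}=O(\sqrt rH)$, so $\mathbb E(|c|+3H)^r\le(rH)^r$. Part 2 follows because $(r+1)n\,r^{4r}\le R$. $\square$

The fine statistic uses random weights to hide a residue, an idea also used by Sherstov (2013).

**Lemma 3.** *Let $m=\lceil256\ln L\rceil$. There are $\alpha_1,\dots,\alpha_m\in[1,L]$ such that $w(u,v)=\sum_i\alpha_iu_iv_i$ satisfies, for every contraction $F$:*

1. *$L\,|\mathbb E[F\mathbf 1_{w=b+1}]-\mathbb E[F\mathbf 1_{w=b}]|\le\eta$ for every integer $b$.*
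2. *$|L\,\mathbb E[F\mathbf 1_{L\mid w}]-\mathbb EF|\le\eta$.*

*Proof.* Write $e(\xi)=e^{2\pi\mathrm i\xi}$ and $S(\xi)=\sum_i\sin^2(\pi\xi\alpha_i)$. The matrix $e(\xi w)$ is a Kronecker product of $2\times2$ matrices whose squared normalized norms are

$$\frac{1+|\cos\pi\xi\alpha_i|}2\le1-\frac{\sin^2\pi\xi\alpha_i}4 .$$

Hence $\|e(\xi w)\|\le e^{-S(\xi)/8}$.

Choose the $\alpha_i$ independently and uniformly. For $1/L\le\xi\le1/2$, summing a geometric series gives $|\mathbb E\,e(\xi\alpha_i)|\le1/(2L\xi)\le1/2$, so $\mathbb ES(\xi)\ge m/4$. By Hoeffding's inequality, $\Pr[S(\xi)<m/8]\le e^{-m/32}\le L^{-8}$. Fix weights with $S\ge m/8$ at all multiples of $1/(64L)$ in this range, of which there are at most $32L$. Since $|S'|\le\pi mL$, we have $S\ge m/16$ throughout the range.

By (2), $\varphi(\xi)=\mathbb E[Fe(\xi w)]$ therefore satisfies $|\varphi(\xi)|\le L^{-2}$ for $1/L\le|\xi|\le1/2$. Also $|\varphi|\le1$ everywhere. By Fourier inversion, the left side of part 1 is at most

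$$L\int_{-1/2}^{1/2}|1-e(\xi)|\,|\varphi(\xi)|\,d\xi\le(2\pi+2)/L\le\eta .$$

The left side of part 2 equals $|\sum_{j=1}^{L-1}\varphi(j/L)|\le1/L\le\eta$. $\square$

We use Lemmas 2 and 3 with weights. Suppose $F$ depends on further bits, and $\rho\ge0$ is a function of those bits alone. Then all four conclusions hold with $\rho F$ in place of $F$ and $\eta\,\mathbb E\rho$ in place of $\eta$. To see this, fix the further bits, multiply by $\rho$, and average.

The last tool is the slice device of Berkowitz (1982). Put $y=(u,v)$, add $2k$ bits $y'$, and let $\beta=|y|+|y'|-2k$. The *completion* of $h(\lambda,y)$ equals $h(\lambda,y)$ when $\beta=0$, and $\operatorname{sign}\beta$ otherwise.

**Lemma 4.** *If $h$ is increasing in $\lambda$, its completion is increasing in all features. If $g$ separates $h$ with ratio $W$, then $g+3W\beta$ separates the completion with ratio $O(kW)$, has $O(k)$ more terms, and is increasing in $y$ and $y'$. Any ensemble that separates the completion and is increasing in $\lambda$ yields such an ensemble for $h$ with no more terms.*

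*Proof.* Raising a bit raises $\beta$ by 1 and changes $g$ by at most $2W$, which gives the first two claims. For the third, substitute $y'=\mathbf 1-y$. This turns each term into a product of functions of single features. $\square$

Below, $s$ and $t$ are copies of the statistic of Lemma 2 on disjoint bits, and $w$ uses a third set of bits. Thus $k=\Theta(r\log r)$ and $2^k\ge R$. In proving $M\ge R$, we may therefore assume $M<2^k$ and apply Lemma 1.

For Propositions 2 and 3 we take the completion, choose the largest even $r$ for which it has at most $D$ features, and pad with unused binary features. Then $r\le D$ and $R=2^{\Omega(D)}$.

### A.2 ONE MONOTONIC FEATURE

*Proof of Proposition 2.* Let $\lambda\in[0,r]$, and put

$$\theta_\lambda=\lambda(r+1)\Delta,\qquad \sigma_\lambda=w+L(s-\lambda\Delta).$$

Define $\theta_{r+1}$ by the same formula, so that $\theta_{r+1}\le H$. Let

$$h=+1\iff t<\theta_\lambda\ \text{ or }\ (t<\theta_{\lambda+1}\text{ and }\sigma_\lambda\ne0).$$

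This labeling is increasing in $\lambda$. It is the sign of the odd integer

$$g=(2\theta_\lambda-2t-1)+5n\,\sigma_\lambda^2\,(2\theta_{\lambda+1}-2t-1)\cdot 2,$$

because the first summand has absolute value below $5n$. As a cubic in $\lambda,s,t,w$, the score $g$ has $O(n^3)$ terms, and its ratio is $2^{O(r\log r)}$.

Now take a separating $M$-term ensemble that is increasing in $\lambda$, and let $F_0\le\dots\le F_r$ be given by Lemma 1. Note that $0\le w\le mL$. For $i\in[0,m]$ define the weight

$$\rho_{\lambda,i}=L\,\mathbf 1_{w=iL,\ s=\lambda\Delta-i}.$$

Lemma 3(2) with $F=1$ gives $\mathbb E\rho_{\lambda,i}\le L\Pr[w=iL]\le2$.

*Each level is small on its own hyperplane.* The slab $T=[\theta_\lambda,\theta_{\lambda+1}-1]$ is wide. Suppose $t\in T$ and $s=\lambda\Delta-i$. Then $F_\lambda<0$ when $w=iL$, and $F_\lambda>0$ when $w=iL+1$. Lemma 3(1) therefore gives $\mathbb E[\rho_{\lambda,i}|F_\lambda|\mathbf 1_{t\in T}]\le\eta$. Since $F_\lambda^2\le|F_\lambda|$, Lemma 2(2) yields

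$$\mathbb E[\rho_{\lambda,i}F_\lambda^2]\le3R\eta .$$

*Each level is small on every hyperplane.* Fix a level $\mu$. If $\mu\ge\lambda$, then $F_\lambda\le F_\mu<0$ for $t\ge H$. If $\mu\le\lambda$, then $0<F_\mu\le F_\lambda$ for $t<0$. In both cases $F_\mu^2\le F_\lambda^2$ for all $t$ in a wide set. By Lemma 2(2),

$$\mathbb E[\rho_{\lambda,i}F_\mu^2]\le R(3R\eta+2\eta)\le4R^2\eta .$$

*Each level is small on average.* For fixed $i$, the set $\{\lambda\Delta-i:0\le\lambda\le r\}$ is wide. Lemma 2(2), applied to $s$ with weight $L\mathbf 1_{w=iL}$, gives

$$L\,\mathbb E[F_\mu^2\mathbf 1_{w=iL}]\le R\left(4(r+1)R^2\eta+2\eta\right)\le5rR^3\eta .$$

Sum over $i$ and apply Lemma 3(2) to get $\mathbb EF_\mu^2\le5r(m+1)R^3\eta+\eta\le R^{-10}$. By Lemma 1, $1/(M+1)\le(r+1)R^{-10}$, so $M\ge R$. Lemma 4 finishes the proof. $\square$

### A.3 INVERSE-POLYNOMIAL MARGINS

We now do without $w$, and instead gain a factor of two many times. The following estimate is standard (Ehlich & Zeller, 1964).

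**Lemma 5.** *Let $\phi$ be smooth, and suppose $|\phi|\le\gamma$ on an interval $T\subseteq I$ of $N+1$ points, where $N\ge2r^2$.*

1. *If $a\in I$ is within distance $l$ of $T$, then $|\phi(a)|\le3e^{2r\sqrt{l/N}}(\gamma+\eta)$.*
2. *If $a\in I$ and $a-1=\max T$, then $|\phi(a)-\phi(a-1)|\le17(r^2/N)(\gamma+\eta)+2\eta$.*

*Proof.* Let $q$ be the approximating polynomial, and let $X$ be the maximum of $|q|$ on the convex hull of $T$. Markov's inequality gives $|q'|\le2r^2X/N$ there. Hence $X\le\gamma+\eta+X/2$, and so $X\le2(\gamma+\eta)$.

By Chebyshev's extremal inequality, a polynomial of degree at most $r$ grows by a factor of at most $\cosh(r\operatorname{arcosh}(1+2l/N))\le e^{2r\sqrt{l/N}}$ within distance $l$ of this hull. Apply this to $q$ for part 1. For part 2, apply it to $q'$ with $l=1$, and use $4e^{\sqrt2}<17$. $\square$

Let $J=[-H,H]$, and let $h$ depend only on $\lambda,s,t$. A *ladder* for $h$ is a set $\mathcal P$ of values of $\lambda$, each assigned a type $(j,\theta)$ or $(*,\theta)$ with $j,\theta\in J$, that has the following properties.

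- **(L0)** At every element of type $(j,\theta)$ or $(*,\theta)$, we have $h=-1$ when $t\ge\theta$. At an element of type $(j,\theta)$, also $h=-1$ when $s=j$, and $h=+1$ when $s<j$ and $t<\theta$.
- **(L1)** Each element of type $(j,\theta)$ is below an element of type $(*,\theta)$.
- **(L2)** For each $\mu$ of type $(*,\theta)$ and each $j\in J$, there is $\nu\le\mu$ of type $(j,\theta)$ such that, for every $\theta'\in[-H,\theta]$, some $\nu'\le\nu$ has type $(j,\theta')$.
- **(L3)** There is $\mu_0$ of type $(*,H)$ from which every element can be reached in at most four steps between comparable elements.

**Lemma 6.** *If $h$ has a ladder of size $r^{O(1)}$, then every ensemble that separates $h$ and is increasing in $\lambda$ has at least $R$ terms.*

*Proof.* Apply Lemma 1 to $\mathcal P$, and define

$$\Phi_\lambda(a,b)=\omega(a)\,\omega(b)\,\mathbb E[F_\lambda\mathbf 1_{s=a,\ t=b}],\qquad a,b\in I .$$

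These functions are bounded by 1, increase with $\lambda$, and weakly agree with $h$ in sign. By Lemma 2(1) they are smooth in each variable.

Put $N=20r^4$. For $0\le i\le r^2$, let $\gamma_i$ be the maximum of $|\Phi_\lambda(j,\theta-1)|$ over all $\lambda$ of a type $(j,\theta)$ with $j,\theta\ge-i(N+1)$. We claim that

$$\gamma_i\le\gamma_{i+1}/2+3\eta\qquad(i<r^2). \tag{3}$$

Take $\lambda$ of type $(j,\theta)$ counted in $\gamma_i$, and take $\mu\ge\lambda$ from (L1). Write $\gamma=\gamma_{i+1}$. For $a\in[j-1-N,j-1]$, let $\nu\le\mu$ be the element of type $(a,\theta)$ from (L2). All indices below stay in range because $r^2(N+1)\le H$.

1. For $b\in[\theta-1-N,\theta-1]$, take $\nu'\le\nu$ of type $(a,b+1)$. Then $-\gamma\le\Phi_{\nu'}(a,b)\le\Phi_\nu(a,b)\le0$.
2. Lemma 5(1) with $l=5r^2$ gives $|\Phi_\nu(a,b)|\le9(\gamma+\eta)$ for $b\in[\theta,\theta+4r^2]$.
3. On that interval $\Phi_\nu(a,b)\le\Phi_\mu(a,b)\le0$, so the same bound holds for $\Phi_\mu$. Lemma 5(1), with this interval and $l=1$, gives $|\Phi_\mu(a,\theta-1)|\le90(\gamma+\eta)$.
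4. Hence $0\le\Phi_\lambda(a,\theta-1)\le\Phi_\mu(a,\theta-1)\le90(\gamma+\eta)$.

This holds for all $N+1$ values of $a$, while $\Phi_\lambda(j,\theta-1)\le0$. Lemma 5(2) now gives

$$|\Phi_\lambda(j,\theta-1)|\le\frac{17\cdot91}{20r^2}(\gamma+\eta)+2\eta ,$$

which proves (3). Consequently $\gamma_0\le2^{-r^2}+6\eta\le7\eta$.

It remains to spread this bound over the ladder. For $j\in[0,H]$, take $\nu\le\mu_0$ of type $(j,H)$ from (L2). As in step 1, $|\Phi_\nu(j,b)|\le7\eta$ for $b\in[0,H-1]$. Since $F_\nu<0$ when $s=j$, and $\omega\ge1/n$, we obtain $\mathbb E[F_\nu^2\mathbf 1_{s=j,\ 0\le t<H}]\le7n^2H\eta$. Lemma 2(2) then gives $\mathbb E[F_\nu^2\mathbf 1_{s=j}]\le8n^2HR\eta$.

For $t\ge H$ we have $F_\nu\le F_{\mu_0}<0$. Summing over $j$ yields

$$\mathbb E[F_{\mu_0}^2\mathbf 1_{(s,t)\in B^-}]\le R^2\eta,\qquad B^-=[0,H]\times[H,2H].$$

Also let $B^+=[-2H,-H-1]^2$. For either box $B$, two applications of Lemma 2(2) give

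$$\mathbb EF_\lambda^2\le R^2\left(\mathbb E[F_\lambda^2\mathbf 1_{(s,t)\in B}]+2\eta\right). \tag{4}$$

In particular, $\mathbb EF_{\mu_0}^2\le2R^4\eta$.

By (L0), (L2) and monotonicity, every $F_\lambda$ is negative on $B^-$ and positive on $B^+$. So if $\lambda\le\mu$, then $F_\lambda^2\le F_\mu^2$ on $B^+$ and $F_\mu^2\le F_\lambda^2$ on $B^-$. By (4), any two comparable elements, in either order, satisfy $\mathbb EF_\lambda^2\le R^2(\mathbb EF_\mu^2+2\eta)$.

Property (L3) now gives $\mathbb EF_\lambda^2\le32R^{12}\eta=32R^{-2}$ throughout $\mathcal P$. Hence $1/(M+1)\le32|\mathcal P|R^{-2}$, and $M\ge R$. $\square$

*Proof of Proposition 3.* In each case we give a labeling increasing in $\lambda$, a small separating ensemble, and a ladder of size $r^{O(1)}$. Lemmas 4 and 6 then apply.

*Two features.* Let $\lambda=(j,\theta)\in[-H,H+1]\times J$, and let $h=+1$ exactly when $s<j$ and $t<\theta$. Give $\lambda$ type $(j,\theta)$ if $j\le H$, and type $(*,\theta)$ if $j=H+1$. This is a ladder with greatest element $\mu_0$.

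The two conditions are the signs of $g_1=2j-2s-1$ and $g_2=2\theta-2t-1$. Both are increasing in $\lambda$ and have size and ratio $O(n)$. Completion commutes with conjunction, and Lemma 4 makes both scores increasing in all features. Using (1) with $\varepsilon=1/4$, the conjunction is the sign of

$$P(g_1)Q(g_2)+Q(g_1)P(g_2)-Q(g_1)Q(g_2),$$

which has $n^{O(\log n)}$ terms.

*Three features.* Let $\lambda=(j,j',\theta)\in J^3$. Set $g=-1$ when $j+j'<0$, and otherwise set

$$g=2\left((s-j)^2+j+j'\right)(2\theta-2t-1)-1 .$$

Let $h=\operatorname{sign}g$. When $j+j'=0$, it is positive exactly if $s\ne j$ and $t<\theta$. When $j+j'>0$, it is positive exactly if $t<\theta$. So $h$ is increasing in $\lambda$. The elements $(j,-j,\theta)$ of type $(j,\theta)$ and $(H,H,\theta)$ of type $(*,\theta)$ form a ladder with greatest element $(H,H,H)$.

For fixed $\lambda$, the score has degree at most three in $s,t$. Multiplying by the indicator of $\lambda$ and summing gives $r^{O(1)}$ terms, and the ratio is $r^{O(1)}$.

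*Binary features.* A *field* is a block of $2\lceil\log(2H+1)\rceil$ bits together with $2H+1$ possible values. Assign the values distinct codewords of the form $(z,\mathbf 1-z)$. A field *contains* a value if its bits dominate that value's codeword. Thus the zero field contains nothing, a codeword contains one value, and the all-ones field, written $*$, contains every value.

A *register* $\langle j,\tau,\delta\rangle$ has three fields, for $j\in J$, $\tau\in J$ and $\delta\in[0,2H]$. It contains a triple if each field contains the corresponding entry. Let $\lambda$ consist of two registers, so that it has $p_0=12\lceil\log(2H+1)\rceil$ bits. Define $h=+1$ exactly when some register contains a triple $(j,\tau,\delta)$ with $s\ne j$ and $t<\tau-\delta$. This labeling is increasing in $\lambda$.

For the upper bound, fix $\lambda$. If it contains no triple, put $g=-1$. Otherwise choose a contained triple maximizing $\theta=\tau-\delta$, and let $j$ be its first entry. Let $\theta'$ be the corresponding maximum over contained triples whose first entry differs from $j$, or $-n$ if there are none. Then $h$ is the sign of

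$$g=(2\theta'-2t-1)+10n\,(s-j)^2(2\theta-2t-1).$$

Summing over $\lambda$ with indicators gives $O(2^{p_0}n^3)$ terms and ratio $O(n^4)$.

The ladder consists of the following settings, with the two registers in either order.

| One register | Other register | Type |
|---|---|---|
| $\langle j,\tau,\delta\rangle$ with $\tau-\delta\in J$ | zero | $(j,\tau-\delta)$ |
| $\langle j,\tau,*\rangle$ | zero | $(j,\tau)$ |
| $\langle *,\tau,*\rangle$ | zero, or $\langle j,\tau',\delta\rangle$ with $\tau'-\delta=\tau$ | $(*,\tau)$ |
| $\langle *,\tau,*\rangle$ | $\langle *,\tau',*\rangle$ | $(*,\max(\tau,\tau'))$ |

Property (L0) follows from the definition of $h$.

For (L1), raise an element of the first row by writing $\langle *,\tau-\delta,*\rangle$ in its zero register. Raise an element of the second row by replacing $j$ with $*$.

For (L2), an element of type $(*,\theta)$ has a register $\langle *,\theta,*\rangle$. Lower it to $\langle j,\theta,*\rangle$ and clear the other register. The result lies above $\langle j,\theta,\theta-\theta'\rangle$ for every $\theta'\in[-H,\theta]$.

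For (L3), write $E_\tau=\langle *,\tau,*\rangle$ and $\mu_0=(E_H,0)$. Every element lies below some $(E_\tau,E_{\tau'})$, and

$$(E_H,0)\le(E_H,E_{\tau'})\ge(0,E_{\tau'})\le(E_\tau,E_{\tau'}).\qquad\square$$

*Proof of Proposition 4.* Proposition 1 gives $\log M^*=O(2^pp\log^2D)$. Since $p\ge\log\log D$, it follows that $\log\log M^*=O(p)$.

For the lower bound, use the binary construction with the largest even $r$ for which $p_0\le p$. Then $r=2^{\Theta(p)}$ and $n\le2^{p/6}\le D^{1/6}$. The completion has $O(r\log r)$ features outside $\lambda$, so it can be padded to $D$ features of which $p$ are constrained. Its separating ensemble has $O(2^pn^3)\le D^2$ terms and ratio $O(kn^4)\le D^2$. Lemmas 4 and 6 give $M^*\ge r^{5r}$, so $\log\log M^*=\Omega(p)$. $\square$
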